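# How Much of the Feasible Set Can Moving Sets Keep in Bandits with Adversarial Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernasconi, Castiglioni, Celli and Fusco handle long-term constraints in bandits by playing inside estimated feasible sets. Their estimator never sees a reward, so it acts as a safety filter for an arbitrary learner. With stochastic constraints it keeps every feasible strategy. With adversarial constraints it is only guaranteed to keep a $\rho/(1+\rho)$ fraction, where $\rho$ is the margin of a pure safe action. We ask how much any filter can keep.

With $K$ actions and sublinear violation bounds polynomial in $K$, the answer is $\Theta(\max\{\rho,1/\sqrt K\})$, where $\rho$ may now be the margin of a randomized strategy. Our filter needs neither a safe action nor Slater's condition. Its violation is $\widetilde O(K\sqrt T)$, with logarithmic dependence on the number of constraints. The lower bound holds for every algorithm that competes with the best always-feasible strategy for each round's reward. For fixed $K$ we also find the price of exact guarantees. Keeping exactly $\rho/(1+\rho)$ around a randomized safe strategy costs $\widetilde\Theta(T^{2/3})$ violation, and keeping the whole feasible set costs $\widetilde\Theta(T^{(K+2)/(K+4)})$.

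## 1 Introduction

In a bandit problem with long-term constraints, a learner picks one of $K$ actions in each of $T$ rounds. It observes the reward and the $m$ signed costs of that action, and it must keep every cumulative cost sublinear. Most algorithms combine rewards and costs in one Lagrangian or potential [2, 3, 4, 5]. Their control of the violation therefore depends on how the rewards are optimized.

Bernasconi et al. [1] separate the two tasks. An estimator turns past costs into a *moving set* $\widehat{\mathcal X}_t$ of randomized strategies, and a regret minimizer picks $x_t\in\widehat{\mathcal X}_t$. Their $\widetilde O(\sqrt{KT})$ violation bound uses nothing about $x_t$ except this membership. The estimator could thus be placed in front of a contextual learner, a heuristic, or a self-interested agent.

Such a filter is only as useful as its sets are large. With stochastic constraints, the sets of [1] contain all feasible strategies. With adversarial constraints, they contain a copy of the simplex scaled by $\rho/(1+\rho)$ around a *pure* safe action. This gives no reward guarantee when $\rho=0$, and it does not apply when only a randomized strategy is safe. Later work calls a decision set "reasonable" if it never excludes a strategy that is feasible in every round [7, Section 3]. To our knowledge, it has not been asked whether such sets are compatible with small violation, or how close to them one can get. Appendix A discusses other related work and the origin of our tools.

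### 1.1 Our contribution

We give a filter that always keeps a $1/(4\sqrt K)$ fraction of the feasible set, for all reward vectors at once. It also keeps nearly $\rho/(1+\rho)$ of the whole simplex for the randomized Slater's parameter, and it retains both inclusions of [1]. Its violation is $\widetilde O(K\sqrt T)$ whatever is played inside its sets (Theorem 6).

This fraction is optimal. Keeping a fraction $\alpha\gg1/\sqrt K$ multiplies the violation by a factor exponential in $\alpha^2K$. We determine that exponent up to a factor $\log(1/\alpha)$ (Theorem 3 and Corollary 8). The lower bound is not restricted to filters. It shows that $\Theta(\max\{\rho,1/\sqrt K\})$ is the optimal competitive ratio against a dynamic benchmark when rewards are known in advance and costs are not.

Finally, the pure safe action in [1] cannot be replaced by a randomized one. The same inclusion would force violation $\Omega(T^{2/3})$ on every filter, already with three actions and one constraint. "Reasonable" sets force $\Omega(T^{(K+2)/(K+4)})$. Both exponents are tight (Theorems 4 and 9).

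## 2 Model and Preliminaries

Let $K\ge2$. We write $\Delta_K$ for the simplex, $e_a$ for its vertices, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise. Round $t\in[T]$ has three steps.

1. The *filter* announces a nonempty compact convex set $\widehat{\mathcal X}_t\subseteq\Delta_K$.
2. An arbitrary *selector* picks $x_t\in\widehat{\mathcal X}_t$.
3. An action $a_t\sim x_t$ and costs $g_t^{(i)}\in[-1,1]^K$, $i\in[m]$, are drawn. The action is independent of the costs given the past and $x_t$. The filter observes $x_t$, $a_t$ and $g_t(a_t)=(g_t^{(i)}(a_t))_{i\in[m]}$.

The violation is $V_t=\max_i\sum_{s\le t}g_s^{(i)}(a_s)$. Let $\bar g_t^{(i)}$ be the mean of $g_t^{(i)}$ given the past and $x_t$.

In the *stochastic* setting the costs are i.i.d. In the *adversarial* setting they form a fixed sequence, which the selector may know. Unless stated otherwise, our upper bounds allow any adaptively chosen cost distributions. Our lower bounds use only the adversarial setting with $m=1$.

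**Feasible set.** We assume that
$$\mathcal X^\star=\{x\in\Delta_K:\langle x,\bar g_t^{(i)}\rangle\le0\ \ \forall t,i\}$$
is nonempty. Slater's parameter is $\rho=\max_{x\in\Delta_K}\min_{t,i}-\langle x,\bar g_t^{(i)}\rangle\in[0,1]$. If $x^\varnothing$ attains the maximum, then
$$\mathcal X_\varnothing:=\frac{x^\varnothing+\rho\,\Delta_K}{1+\rho}\subseteq\mathcal X^\star .$$
Maximizing only over vertices gives $\rho_{\rm pure}$ and, when $\rho_{\rm pure}\ge0$, the set $\mathcal X_\varnothing^{\rm pure}$. These are the objects used in [1].

**Permissiveness.** Let $h_t(f)=\max_{x\in\widehat{\mathcal X}_t}\langle f,x\rangle$ and $h^\star(f)=\max_{x\in\mathcal X^\star}\langle f,x\rangle$. A filter is *$\alpha$-permissive* if, for every instance and selector, with probability at least $1-\delta$,
$$h_t(f)\ge\alpha\,h^\star(f)\qquad\forall t\in[T],\ f\ge0 .$$
For $\alpha=1$ this says that $\mathcal X^\star\subseteq\widehat{\mathcal X}_t$. We also consider the condition
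$$h_t(f)\ge\frac{\rho}{1+\rho}\max_af(a)\qquad\forall t\in[T],\ f\ge0. \tag{S}$$
It holds if $\mathcal X_\varnothing\subseteq\widehat{\mathcal X}_t$ for all $t$. Since $h^\star(e_a)\ge\rho/(1+\rho)$, it also holds if $h_t(e_a)\ge h^\star(e_a)$ for all $t$ and $a$.

**Dynamic benchmark.** For rewards $f_t\in[0,1]^K$, let $\mathrm{OPT}_D=\sum_th^\star(f_t)$. Suppose that $f_t$ is revealed before round $t$. A greedy selector behind an $\alpha$-permissive filter then earns $\alpha\,\mathrm{OPT}_D-\widetilde O(\sqrt T)$, by the Azuma–Hoeffding inequality.

Throughout, $\Lambda=\log(2KT/\delta)$ and $D=K\Lambda+\log m$. The notation $\widetilde O$ hides logarithms of $K,m,T,1/\delta$.

## 3 Our Approach

Separate estimates for each action cannot protect a randomized safe strategy. Two actions whose costs cancel in every round may both look costly if they are sampled at different times.

We therefore test *regions* of the simplex. A *probe* on a convex set $C$ is a bandit algorithm that tries to satisfy the constraints while playing in $C$. It always has a current *offer* $y\in C$. If it fails, it *dies* and returns a halfspace separating $C$ from $\mathcal X^\star$. The filter announces a slight enlargement of the convex hull of the offers and charges each round to one probe.

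> **Algorithm 1** (filter with tolerance $\epsilon$). In round $t$:
>
> 1. Collect the offers $y^j$ of the living probes. Announce all $x\in\Delta_K$ within total variation distance $\epsilon$ of $\mathrm{conv}\{y^j\}$.
> 2. Given $x_t$, find weights $p$ such that $\sum_jp_jy^j$ is within distance $\epsilon$ of $x_t$. Fix a joint law of $(j,\tilde a,a)$ with $j\sim p$, $\tilde a\sim y^j$ given $j$, $a\sim x_t$, and $\Pr(\tilde a\ne a)\le\epsilon$.
> 3. After seeing $a_t$, draw $(j_t,\tilde a_t)$ from this law conditioned on $a=a_t$.
> 4. *Use* probe $j_t$: report to it the action $\tilde a_t$, with cost $g_t(a_t)$ if $\tilde a_t=a_t$ and cost $-\mathbf 1$ otherwise.
> 5. If the probe dies, remove it and possibly open new probes.

If no probe is alive, the filter announces $\Delta_K$. In our constructions this happens only on the failure event of Theorem 1.

## 4 Probing a convex set

A probe plays exponential weights over the constraints against a bandit learner with implicit exploration [8]. As in [1], the learner is projected onto $C$. Let $\Pi_C$ denote the relative-entropy projection onto a nonempty compact convex set $C\subseteq\Delta_K$.

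> **Algorithm 2** (probe on $C$). Work in *runs* of $L=1,2,4,\dots$ uses. At the start of a run set $\gamma=\sqrt{\Lambda/(KL)}$, $y_1=\Pi_C(\mathbf 1/K)$ and $H_0=0$. For $s=1,\dots,L$:
>
> 1. Offer $y_s$ until used. Then receive an action $\tilde a_s$ and a cost $c_s\in[-1,1]^m$.
> 2. Define $\lambda_s\in\Delta_m$ by $\lambda_s(i)\propto\exp\big(\sqrt{2\log m/L}\,\sum_{r<s}c_r^{(i)}\big)$. Let $\ell_s=(1+\langle\lambda_s,c_s\rangle)/2$.
> 3. Set $\hat\ell_s(a)=\ell_s\mathbb 1[a=\tilde a_s]/(y_s(a)+\gamma)$, $H_s=H_{s-1}+\hat\ell_s$ and $y_{s+1}=\Pi_C(y_se^{-\gamma\hat\ell_s})$.
> 4. If the halfspace $\{u:\langle u,H_s\rangle\le s/2+\Lambda/\gamma\}$ is disjoint from $C$, die and return it.

**Theorem 1.** *For every selector, the following hold with probability at least $1-\delta$.*

*(a) Every returned halfspace contains $\mathcal X^\star$. In particular, a probe whose set meets $\mathcal X^\star$ never dies.*

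*(b) If at most $N$ probes are ever opened and some probe is alive in every round, then $V_t\le44\sqrt{NDt}+2\epsilon t$ for all $t$.*

What remains is a geometric problem. We need few probes whose offers have a large convex hull, wherever each offer lies in its set.

## 5 How to choose the probes

All statements in this section hold on the event of Theorem 1.

### 5.1 How to keep a fraction

Let $\epsilon=1/T$ and $\tau=1/(KT)$. A *target* is a vector $w\ge0$ with $\|w\|_1\le1$. Its probe runs on
$$C(w)=\{x\in\Delta_K:x+\tau\mathbf 1\ge w\}.$$

We maintain a polytope $P\supseteq\mathcal X^\star$, initially $\Delta_K$, and a *center*
$$z=\tau\mathbf 1+\arg\max_{x\in P}\sum_a\log(x(a)+\tau).$$
The *central probe* has target $z/2$. When it dies, we intersect $P$ with its halfspace, recompute $z$, and open a new central probe.

**Lemma 2.** *(a) While the probe of a target $w$ is alive, $h_t(f)\ge\langle f,w\rangle$ for all $f\ge0$.*

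*(b) Every $x\in\mathcal X^\star$ satisfies $\sum_ax(a)/z(a)\le K$.*

*(c) At most $1+6K\log(1+T)$ central probes are opened.*

By (b), a feasible strategy exceeds $\sqrt K z$ on at most $\sqrt K$ actions. We cover those actions one at a time. For $\eta\in(0,1]$, the *ladder* consists of the targets
$$(1+\eta)^{-j}e_a,\qquad a\in[K],\quad 0\le j\le\lceil\log(KT)/\log(1+\eta)\rceil .$$
Covering several actions at a time gives a larger fraction at the price of more probes.

**Theorem 3.** *(a) The central probes and the ladder number $O(K\log(KT)/\eta)$. For all $t$, $a$ and $f\ge0$ they guarantee*
$$h_t(e_a)\ge\frac{h^\star(e_a)}{1+\eta},\qquad h_t(f)\ge\frac{h^\star(f)}{4\sqrt K}.$$

*(b) For every integer $k\ge1$, there is a $(1+\sqrt{8K/k})^{-1}$-permissive filter that opens $O\big(\binom{K+k}{k}K\log(2T)\big)$ probes. Hence every $\alpha\in[1/\sqrt K,1/2]$ is attainable with violation $e^{O(\alpha^2K\log(1/\alpha))}\,\widetilde O(K\sqrt T)$.*

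### 5.2 How to keep everything

To lose nothing, we take a fine family of probes and let the tolerance $\epsilon$ absorb the discretization error.

**Theorem 4.** *Fix $K$.*

*(a) Some filter satisfies (S) with violation $\widetilde O(T^{2/3})$.*

*(b) Some $1$-permissive filter has violation $\widetilde O(T^{(K+2)/(K+4)})$.*

## 6 Putting everything together

Filters can be merged by taking the convex hull of their sets. This lets us add the two inclusions of [1] to any of our constructions.

**Lemma 5.** *Each filter of Section 5 can be enlarged so that its sets contain $\mathcal X^\star$ in the stochastic setting, and $\mathcal X_\varnothing^{\rm pure}$ in the adversarial setting when $\rho_{\rm pure}\ge0$. Its other guarantees are preserved. The failure probability grows by $\delta$, and the bound on $V_t$ grows by $O(\sqrt{Kt\log(mKT/\delta)})$.*

Theorem 1, Theorem 3(a) and Lemma 5 together give the main upper bound.

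**Theorem 6.** *For every $\eta\in(0,1]$ there is a filter such that, for every selector, with probability at least $1-2\delta$ the following hold for all $t$ and all $f\ge0$.*

1. $h_t(f)\ge h^\star(f)/(4\sqrt K)$.
2. *$h_t(e_a)\ge h^\star(e_a)/(1+\eta)$ for all $a$. Consequently $h_t(f)\ge\frac{\rho}{(1+\eta)(1+\rho)}\max_af(a)$.*
3. *In the stochastic setting, $\mathcal X^\star\subseteq\widehat{\mathcal X}_t$. In the adversarial setting with $\rho_{\rm pure}\ge0$, $\mathcal X_\varnothing^{\rm pure}\subseteq\widehat{\mathcal X}_t$.*
4. $V_t=O\Big(\sqrt{\eta^{-1}Kt\log(KT)\,\big(K\log(KT/\delta)+\log m\big)}\Big)$.

The filter knows neither $\rho$ nor the setting. Each round requires convex programs of size polynomial in $K$, $m$, $\log T$ and $1/\eta$. As in [1], we treat these as solved exactly.

The filter also works when rewards are seen only after playing. The regret minimizer of [1] has $\widetilde O(\sqrt{KT})$ regret, with high probability, against every point common to all its sets. Add a dummy action of reward zero and run it on the sets
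$$\{(w,1-\|w\|_1):0\le w\le x\text{ for some }x\in\widehat{\mathcal X}_t\}.$$
When it picks $w_t$, play some $x_t\ge w_t$ in $\widehat{\mathcal X}_t$. Report $a_t$ with probability $w_t(a_t)/x_t(a_t)$, and report the dummy otherwise. By separation, these sets include every $w\ge0$ with $\langle f,w\rangle\le h_t(f)$ for all $f\ge0$. Items 1–3 therefore become reward guarantees against fixed strategies. One may restart this learner, or run one copy per context, without affecting item 4.

## 7 Lower bounds

In this section $m=1$ and $T\ge4$, and filters have failure probability $\delta\le1/T$. At this confidence, the violation bounds above also hold in expectation.

An *$(N,\beta)$-design* is a family of $N$ subsets of $[n]$, where $2n+1\le K$, that have a common size $s\ge1$ and pairwise intersections of size at most $\beta s$.

**Theorem 7.** *Suppose that an $(N,\beta)$-design exists with $\beta\le1/2$. Fix $\rho_0\in[0,1]$ and $R,V\ge0$, and consider the adversarial instances with $\rho_{\rm pure}\ge\rho_0$.*

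*(a) Let $N$ divide $T$. Suppose that an algorithm, which may know all rewards in advance, has expected reward at least $\alpha\,\mathrm{OPT}_D-R$ and $\mathbb E[V_T]\le V$ on all these instances. Then*
$$\alpha\le34\beta+216\rho_0\sqrt{T/N}+\frac{4R}T+\frac{216V}{\sqrt{NT}} .$$

*(b) Let $T=N$. If an $\alpha$-permissive filter has $\mathbb E[V_T]\le V$ on all these instances for every selector, then*
$$\alpha\le\max\Big\{\beta,\frac{\rho_0}{1+\rho_0}\Big\}+\frac{V+1}N .$$

Error-correcting codes supply the designs.

**Corollary 8.** *(a) Suppose that the guarantees in Theorem 7 hold for all $T$ with $R,V\le c_1K^{c_2}T^{1-c_3}$, for fixed positive constants $c_1,c_2,c_3$. Then every algorithm has $\alpha=O(\rho_0+1/\sqrt K)$, and every filter has*
$$\alpha\le\max\Big\{O(1/\sqrt K),\frac{\rho_0}{1+\rho_0}\Big\}+O(1/K).$$

*(b) Let $\rho_0=0$, and let $\alpha\le1$ be at least a large enough constant times $1/\sqrt K$. For infinitely many $T$, every algorithm with $R\le\alpha T/16$ has $V=\Omega\big(\alpha\,e^{\Omega(\alpha^2K)}\sqrt T\big)$.*

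So there are two regimes. When $\rho\gg1/\sqrt K$, the best fraction for a filter is asymptotically $\rho/(1+\rho)$. For smaller $\rho$ it stays of order $1/\sqrt K$, even at $\rho=0$.

The last theorem matches both exponents of Theorem 4 and the rate of Theorem 6.

**Theorem 9.** *In each case below, some adversarial instance and selector force the stated violation.*

*(a) If $K\ge3$ and the filter satisfies (S), then $\mathbb E[V_T]=\Omega(T^{2/3})$. This holds even if $\rho\ge1/4$ is promised.*

*(b) If $K$ is fixed and the filter is $1$-permissive, then $\mathbb E[V_T]=\Omega(T^{(K+2)/(K+4)})$.*

*(c) If $K\ge3$, $T\ge K^2$, and the filter guarantees $h_t(e_a)\ge h^\star(e_a)/2$ for all $t$ and $a$, then $\mathbb E[V_T]=\Omega(K\sqrt T)$.*

Our violation exceeds that of [1] by a factor $\sqrt K$, and part (c) shows that item 2 of Theorem 6 requires this. We do not know whether item 1 alone does. We also leave open the factor $\log(1/\alpha)$ between the exponents in Theorem 3(b) and Corollary 8(b).

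## A Further Related Works

**Moving sets.** Stradi et al. [6] extend [1] to Markov decision processes. Their Slater's parameter again requires a margin at every state-action pair in the support of the safe policy. The algorithms of [7] allow a randomized safe strategy, but their violation bounds grow with a corruption level that can be linear in $T$.

**Primal-dual methods.** The method of [3] attains the ratio $\rho/(1+\rho)$ with a randomized safe strategy, with bounds polynomial in $m$ and $1/\rho$. In online convex optimization, [4, 5] compete with one fixed always-feasible point without Slater's condition. Under Slater's condition, [9] obtains $\widetilde O(\sqrt T)$ violation and a dynamic regret bound in terms of path length or variation. That bound is vacuous when the rewards and the comparator change substantially in most rounds. All these methods choose $x_t$ themselves, so Theorem 9 does not apply to them.

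**Filters.** Restricting an arbitrary learner to a safe menu is known as shielding [10], where a model of the environment is given. In [11], a forecaster helps downstream agents meet long-term constraints by broadcasting predictions.

**Approximating convex sets.** Our geometric arguments have offline predecessors. Splitting coordinates into heavy and light ones to obtain a factor $\sqrt K$ appears in robust optimization [12]. The same threshold, with lower bounds from nearly disjoint sets, governs the sketching and learning of XOS valuations [13, 14]. Theorem 3(b) parallels Barvinok's trade-off between accuracy and number of vertices [15]. The net on a surrounding sphere in Theorem 4(b) is the device of [16, 17]. The additional difficulty here is that the set is defined by an adversary over time, and is observed only through actions that someone else chooses.

## B Proofs omitted from Section 4

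**Proof of Theorem 1.**

*Concentration.* Consider the $s$-th use of a run, occurring in round $t$, and let $\bar\ell_s(a)=(1+\langle\lambda_s,\bar g_t(a)\rangle)/2$. Given the past, $x_t$ and $j_t$, the reported action has law $y_s$ and is independent of $g_t$. The reported cost is at most the true cost of the reported action.

We follow [8]. If $\tilde a_s=a$, put $v=\gamma\ell_s/y_s(a)$. Since $\ell_s\le1$, we have $\gamma\hat\ell_s(a)\le v/(1+v)\le\log(1+v)$. Hence the conditional mean of $e^{\gamma\hat\ell_s(a)}$ is at most $1+\gamma\bar\ell_s(a)\le e^{\gamma\bar\ell_s(a)}$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$H_n(a)\le\sum_{s\le n}\bar\ell_s(a)+\Lambda/\gamma\quad\text{for every }n\text{ in the run}. \tag{1}$$
At most $T$ runs are ever used, and we index them in order of first use. A union bound gives (1) for all runs and actions with probability at least $1-\delta/2$.

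By Azuma–Hoeffding, with probability at least $1-\delta/2$, for every $t$ there are at most $\epsilon t+\sqrt{t\Lambda/2}$ rounds up to $t$ in which the reported and played actions differ. Assume both events.

*Part (a).* Every $u\in\mathcal X^\star$ has $\langle u,\bar\ell_s\rangle\le1/2$. So (1) gives $\langle u,H_n\rangle\le n/2+\Lambda/\gamma$.

*Part (b).* For nonnegative losses, the standard bound for entropic mirror descent on $C$ is
$$\sum_{s\le n}\langle y_s,\hat\ell_s\rangle\le\min_{u\in C}\langle u,H_n\rangle+\frac{\log K}\gamma+\frac\gamma2\sum_{s\le n}\sum_ay_s(a)\hat\ell_s(a)^2 .$$
We have $y_s(a)\hat\ell_s(a)\le1$ and $\ell_s=\langle y_s,\hat\ell_s\rangle+\gamma\|\hat\ell_s\|_1$. Also, (1) gives $\gamma\|H_n\|_1\le\gamma KL+K\Lambda$. If the probe survives the $n$-th use of the run, the minimum above is at most $n/2+\Lambda/\gamma$. Therefore
$$\sum_{s\le n}\langle\lambda_s,c_s\rangle=2\sum_{s\le n}\ell_s-n\le\frac{4\Lambda}\gamma+3(\gamma KL+K\Lambda)=7\sqrt{KL\Lambda}+3K\Lambda .$$
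If $L\ge K\Lambda$, this is at most $10\sqrt{KL\Lambda}$. Otherwise the left side is at most $L\le\sqrt{KL\Lambda}$. A final use at which the probe dies adds at most $1$.

Exponential weights give $\sum_{s\le n}c_s^{(i)}\le\sum_{s\le n}\langle\lambda_s,c_s\rangle+\sqrt{2L\log m}$ for every $i$. So every prefix of a run has reported cost at most $12\sqrt{LD}$ in each constraint.

A probe used $n$ times in total has only used runs of length at most $n$. Summing the geometric series, its reported cost is at most $42\sqrt{nD}$. By Cauchy–Schwarz, all probes together receive cost at most $42\sqrt{NDt}$ up to round $t$. The true cost exceeds the reported cost by at most $2$, and only when the two actions differ. This adds at most $2\epsilon t+\sqrt{2t\Lambda}$. ∎

## C Proofs omitted from Section 5

**Proof of Lemma 2.** (a) Let $y\in C(w)$ be the offer. Its deficit $\sum_a(w(a)-y(a))^+$ is at most $K\tau=\epsilon$. Its surplus $\sum_a(y(a)-w(a))^+$ is at least the deficit, because $\|w\|_1\le1$. Moving mass from surplus to deficit gives a point $x\in\widehat{\mathcal X}_t$ with $x\ge w$.

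(b) First-order optimality of the center gives
$$\sum_a\frac{x(a)+\tau}{z(a)}\le K\qquad\forall x\in P. \tag{2}$$
By Theorem 1(a), $\mathcal X^\star\subseteq P$ at all times.

(c) Let $z,z'$ be consecutive centers and let $r_a=z'(a)/z(a)$. By (2), $\sum_a(r_a-1)\le0$. The new polytope misses $C(z/2)$, so some $r_a$ is below $1/2$. The function $\log r-r+1$ is nonpositive and is increasing on $(0,1]$. Hence
$$\sum_a\log r_a\le\sum_a(\log r_a-r_a+1)\le\tfrac12-\log2<-\tfrac16 .$$
The potential $\sum_a\log z(a)$ lies between $K\log\tau$ and $K\log(\tau+1/K)$. This interval has length $K\log(1+T)$. ∎

**Proof of Theorem 3.** (a) Fix $a$. Take the largest ladder value $r\le h^\star(e_a)$, or the smallest ladder value if there is none. In the second case $r\le\tau$. In both cases $C(re_a)$ meets $\mathcal X^\star$ and $r\ge h^\star(e_a)/(1+\eta)$. This probe never dies, so Lemma 2(a) gives the first inequality.

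Now fix $x\in\mathcal X^\star$ and $f\ge0$. Call $a$ *heavy* if $x(a)>\sqrt Kz(a)$. By Lemma 2(b), at most $\sqrt K$ actions are heavy. Each contributes $f(a)x(a)\le2f(a)h_t(e_a)\le2h_t(f)$ to $\langle f,x\rangle$. The other actions contribute at most $\sqrt K\langle f,z\rangle\le2\sqrt Kh_t(f)$ in total, because the central probe is alive. Thus $\langle f,x\rangle\le4\sqrt Kh_t(f)$. The number of probes follows from Lemma 2(c).

(b) Let $r=\lceil\sqrt{2K/k}\rceil$ and $c=K/(rk)$. For a nonnegative integer vector $v$, define $w_v(a)=c\,z(a)v(a)$. Together with each central probe, open the probes of all $w_v$ with $\|v\|_1\le k$ and $\|w_v\|_1\le1$. There are at most $\binom{K+k}k$ of them.

Given $x\in\mathcal X^\star$, let $v(a)=\lfloor x(a)/(cz(a))\rfloor$. Lemma 2(b) gives $\|v\|_1\le rk$. So we can write $v=v_1+\dots+v_r$ with nonnegative integer vectors of norm at most $k$. Each $w_{v_l}$ is at most $x$, so its probe was opened and is alive. Since $x\le cz+\sum_lw_{v_l}$,
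$$\langle f,x\rangle\le(2c+r)\,h_t(f)\le\big(1+\sqrt{8K/k}\big)h_t(f).$$
For the last claim, take $k=\lceil32\alpha^2K\rceil$ and use $\binom{K+k}k\le(e(1+K/k))^k$. ∎

**Proof of Theorem 4.** (a) Let $\epsilon=T^{-1/3}$. Open a probe on $\{x\in\Delta_K:x(a)\ge r\}$ for every $a$ and every multiple $r\in[0,1]$ of $\epsilon$. The probe with $r=\epsilon\lfloor h^\star(e_a)/\epsilon\rfloor$ never dies. Moving mass at most $\epsilon$ of its offer onto $a$ shows that $h_t(e_a)\ge h^\star(e_a)$. Apply Theorem 1 with $N=O(K/\epsilon)$.

(b) Work in the affine hull of $\Delta_K$ with the Euclidean norm, and let $\kappa=\frac14T^{-2/(K+4)}$. The sphere of radius $2$ around $\mathbf 1/K$ has dimension $K-2$. So it has a $\sqrt\kappa$-net of size $O(\kappa^{-(K-2)/2})$.

For each net point $q$ and each multiple $r\le4$ of $\kappa$, open a probe on $\{x\in\Delta_K:\|x-q\|\le r\}$ if this set is nonempty. Then $N=O(\kappa^{-K/2})$. Set $\epsilon=\sqrt K\kappa$.

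Fix $x\in\mathcal X^\star$ and a unit vector $\nu\perp\mathbf 1$. The ray from $x$ in direction $\nu$ meets the sphere at distance at least $1$. Let $q$ be a net point within $\sqrt\kappa$ of the meeting point. Then $q-x=s\nu+w$ with $s\ge1/2$, $w\perp\nu$ and $\|w\|^2\le\kappa$. Hence $\|q-x\|\le s+\kappa$.

The probe around $q$ with radius $\kappa\lceil\|q-x\|/\kappa\rceil$ contains $x$, so it is alive. Its offer $y$ satisfies $\langle\nu,q-y\rangle\le s+2\kappa$, that is, $\langle\nu,x-y\rangle\le2\kappa$.

Since $\nu$ was arbitrary, $x$ is within Euclidean distance $2\kappa$ of the convex hull of the offers. It is therefore within total variation distance $\epsilon$, and $x\in\widehat{\mathcal X}_t$. Theorem 1 bounds the violation by $\widetilde O(\sqrt{T\kappa^{-K/2}}+\kappa T)=\widetilde O(T^{(K+2)/(K+4)})$. ∎

## D Proofs omitted from Section 6

**Proof of Lemma 5.** Announce the convex hull of the original set and two sets $U,W$ defined below, omitting empty ones. Write $x_t$ as a mixture of one point from each set. After seeing $a_t$, draw the responsible component from its posterior law and update only that component.

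Given the component, $a_t$ is distributed according to its point and is independent of $g_t$. The proof of Theorem 1 only involves the rounds given to probes, so it is unchanged. Let $\Lambda'=\log(4mKT/\delta)$.

*The set $U$.* Over the rounds of this component, let $n(a)$ count the plays of $a$. Let $\hat g^{(i)}(a)$ be the empirical mean cost, or $0$ if $n(a)=0$. Put
$$b(a)=\min\Big\{2,\sqrt{2\Lambda'/\max\{1,n(a)\}}\Big\},\qquad U=\{x\in\Delta_K:\langle x,\hat g^{(i)}-b\rangle\le0\ \ \forall i\}.$$
Discard $U$ forever if, after $n$ uses, its total cost in some constraint exceeds $10\sqrt{Kn\Lambda'}$. Its cost is then at most $10\sqrt{Kt\Lambda'}+1$ in every setting.

In the stochastic setting, Hoeffding's inequality gives $|\hat g^{(i)}-\bar g^{(i)}|\le b$ throughout, with probability at least $1-\delta/2$. Then $\mathcal X^\star\subseteq U$, and $\langle x,\bar g^{(i)}-2b\rangle\le0$ for all $x\in U$.

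The variables $g_t^{(i)}(a_t)-2b(a_t)$ lie in $[-5,1]$. By Azuma–Hoeffding, outside a further event of probability $\delta/4$, their sum over the first $n$ uses is at most $6\sqrt{n\Lambda'/2}$ for all $n$ and $i$. Over the same uses,
$$\sum2b(a_t)\le4\sqrt{2\Lambda'}\sum_a\sqrt{n(a)}\le4\sqrt{2Kn\Lambda'}.$$
The two bounds add up to less than $10\sqrt{Kn\Lambda'}$, so $U$ is never discarded.

*The set $W$.* Let $M^{(i)}(a)$ be the largest cost of $a$ seen in the rounds of this component, initially $-1$. Put $W=\{x\in\Delta_K:\langle x,M^{(i)}\rangle\le0\ \ \forall i\}$. In the adversarial setting, $M^{(i)}$ is at most $-\rho_{\rm pure}$ at the safe action and at most $1$ elsewhere. So $\mathcal X_\varnothing^{\rm pure}\subseteq W$.

At each use, $g_t^{(i)}(a_t)-M^{(i)}(a_t)$ is at most the resulting increase of $M^{(i)}(a_t)$. These differences sum to at most $2\min\{K,t\}\le2\sqrt{Kt}$. The terms $M^{(i)}(a_t)$ have nonpositive conditional mean. With probability at least $1-\delta/4$, they sum to at most $\sqrt{2t\Lambda'}$ for all $t$ and $i$. ∎

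## E Proofs omitted from Section 7

We draw the cost sequence at random before the game, so a lower bound on average holds for some fixed sequence. In the adversarial setting, $\mathcal X^\star$ is defined by the *realized* costs. We therefore need noise that hides information without making good strategies infeasible.

Let $Y,Y_1,Y_2,\dots$ be i.i.d. with density $30y^2(1-y)^2$ on $[0,1]$. Note that $1-Y$ has the same law as $Y$. A *transcript* consists of the announced sets, strategies, actions and observed costs.

**Lemma 10.** *Let $\theta\ge0$.*

*(a) $\mathrm{KL}(Y\,\|\,(1+\theta)Y)\le10\theta^2$.*

*(b) Consider two laws of the costs, each independent across rounds, that differ in at most $L$ rounds. Suppose that in those rounds the two costs of each action are distributed, in either order, as $\phi(Y)$ and $\phi((1+\theta')Y)$, for some affine $\phi$ and $\theta'\in[0,\theta]$. Then the two transcripts are within total variation distance $\theta\sqrt{10L}$.*

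*Proof.* (a) The divergence equals $5\log(1+\theta)-2\,\mathbb E\log(1+\theta/(1-Y))$. Apply $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$, together with $\mathbb E(1-Y)^{-1}=5/2$ and $\mathbb E(1-Y)^{-2}=10$.

(b) The affinity $\int\sqrt{pq}$ of two densities is symmetric, and it is at least $e^{-\mathrm{KL}(p\|q)/2}$ by Jensen's inequality. Integrating out the rounds from last to first, the transcripts have affinity $A\ge e^{-5\theta^2L}$. Their distance is at most $\sqrt{1-A^2}\le\theta\sqrt{10L}$. ∎

**Proof of Theorem 7.** Let $S_1,\dots,S_N$ be the design.

(a) Use $N$ phases of length $L=T/N$. Let $\theta=1/\sqrt{10L}$ and $\rho'=\max\{\rho_0,\beta\theta/2\}$. There is a safe action of cost $-\rho'$, and a pair of actions $v^+,v^-$ for each $v\in[n]$. Let $A_j=\{v^\pm:v\in S_j\}$.

Draw independent fair bits $b_1,\dots,b_N$. In phase $j$ the reward is the indicator of $A_j$, and for $v\in S_j$,
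$$g_t(v^+)=(1+b_j\theta)Y_t-\tfrac12,\qquad g_t(v^-)=(1+b_j\theta)(1-Y_t)-\tfrac12 .$$
All remaining costs are zero. Each pair in $A_j$ has average cost exactly $b_j\theta/2$.

Let $u_k$ put mass $1/2$ on the safe action and spread the rest uniformly over $A_k$. In a phase $j\ne k$, its cost is at most $-\rho'/2+\beta\theta/4\le0$. So $u_k\in\mathcal X^\star$ whenever $b_k=0$, and $\mathbb E[\mathrm{OPT}_D]\ge T/4$.

Let $p_j^b$ be the expected fraction of phase $j$ spent in $A_j$, given $b_j=b$. By the chain rule and Lemma 10(a), the divergence between the transcripts through phase $j$ under $b_j=0$ and $b_j=1$ is at most $10\theta^2Lp_j^0=p_j^0$. Data processing then gives
$$p_j^0\ge\mathrm{KL}\big(\mathrm{Ber}(p_j^0)\,\|\,\mathrm{Ber}(p_j^1)\big)\ge p_j^0\log(p_j^0/p_j^1)-p_j^0 .$$
Hence $p_j^0\le e^2p_j^1$. The expected reward is $F=\frac L2\sum_j(p_j^0+p_j^1)\ge\alpha T/4-R$. The expected violation satisfies
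$$V\ge\frac{\theta L}4\sum_jp_j^1-\rho'T\ge\frac{\theta F}{2(1+e^2)}-\rho'T\ge\frac{\theta F}{17}-\rho'T .$$
So $\alpha\le4R/T+68(\rho'+V/T)/\theta$. Substitute $\rho'\le\rho_0+\beta\theta/2$ and $1/\theta=\sqrt{10T/N}$.

(b) Define $\rho'\le1$ by $\rho'/(1+\rho')=\max\{\beta,\rho_0/(1+\rho_0)\}$. In round $t$, the actions in $S_t$ cost $1$ and all others cost $-\rho'$. Action $K$ lies in no $S_t$, so $\rho_{\rm pure}\ge\rho_0$. The selector maximizes the mass on $S_t$.

The uniform distribution on $S_t$ has cost at most $(1+\rho')\beta-\rho'\le0$ in all earlier rounds. It would belong to $\mathcal X^\star$ if all costs from round $t$ on were replaced by $-\mathbf 1$. This replacement does not change the law of $\widehat{\mathcal X}_t$. Thus $x_t$ puts expected mass at least $(1-\delta)\alpha\ge\alpha-1/N$ on $S_t$. It follows that $V\ge N\big((1+\rho')(\alpha-1/N)-\rho'\big)$, which gives the claim. ∎

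**Proof of Corollary 8.** (a) Fix an integer $k\ge1$ with $c_3(k+1)\ge2c_2+2$. We may assume that $K$ is large. By Bertrand's postulate, there is a prime $q\ge\sqrt K/3$ with $2q^2+1\le K$.

The graphs in $\mathbb F_q^2$ of the polynomials of degree at most $k$ form a $(q^{k+1},k/q)$-design. At $T=N=q^{k+1}$, each of $R/T$, $V/T$ and $1/N$ is $O(1/K)$. Apply Theorem 7.

(b) Let $q=\lceil136/\alpha\rceil$ and $s=\lfloor(K-1)/(2q)\rfloor$. View the words of $[q]^s$ as subsets of $[s]\times[q]$. By Chernoff's bound, at most a fraction $e^{-s/(3q)}$ of all words agree with a given word in more than $2s/q$ positions.

Greedy selection therefore gives an $(N,2/q)$-design with $N\ge e^{s/(3q)}=e^{\Omega(\alpha^2K)}$. Here $34\beta\le\alpha/2$. So Theorem 7(a) gives $V\ge\alpha\sqrt{NT}/864$ whenever $N$ divides $T$. ∎

The three parts of Theorem 9 share one argument. Each phase makes some strategy slightly infeasible, and the filter cannot detect this soon enough to stop offering it. *Stopping after phase $j$* means replacing all later costs by $-\mathbf 1$.

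**Lemma 11.** *Split the horizon into phases. Draw the costs independently across rounds, with mean $\mu_j$ in phase $j$ and with $\mathcal X^\star\ne\emptyset$. Let the selector maximize $\langle\mu_j,\cdot\rangle$ in phase $j$, and let $\xi>0$. Suppose that for every $j$:*

*(i) if we stop after phase $j$, the filter's guarantee implies $h_t(\mu_j)\ge0$;*

*(ii) there is an alternative law of the costs under which the guarantee implies $h_t(\mu_j)\ge\xi$, and whose transcript through phase $j$ is within total variation distance $1/4$ of the original one.*

*Then $\mathbb E[V_T]\ge\xi T/2-1$.*

*Proof.* Let $t$ lie in phase $j$. Stopping after phase $j$ does not change the law of $\widehat{\mathcal X}_t$, so $\Pr(h_t(\mu_j)<0)\le\delta$. By (ii), $\Pr(h_t(\mu_j)\ge\xi)\ge3/4-\delta\ge1/2$. Hence $\mathbb E[g_t(a_t)]=\mathbb E[h_t(\mu_j)]\ge\xi/2-\delta$. Sum over $t$. ∎

**Proof of Theorem 9.** Each alternative below changes only phase $j$ and stops after it.

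(a) Let $\theta=T^{-1/3}/13$. Use at most $\lfloor1/(2\theta)\rfloor$ phases of length at most $\lfloor1/(160\theta^2)\rfloor$, which suffices to cover $T$ rounds. Put $s_j=1+j\theta\le3/2$ and $\rho_j=1-s_j/2\ge1/4$. In phase $j$, let
$$g_t=\big(s_jY_t-1,\ s_j(1-Y_t)-1,\ 1,\dots,1\big).$$
The uniform mixture of the first two actions has cost exactly $-\rho_j$. Moreover, $\langle\mu_j,x\rangle\ge(1+\rho_j)x(3)-\rho_j$ for all $x\in\Delta_K$.

If we stop after phase $j$, then $\rho\ge\rho_j$. So (S) with $f=e_3$ gives (i). For (ii), use $s_{j-1}$ in place of $s_j$. Then $\rho\ge\rho_{j-1}$, and (S) gives
$$h_t(\mu_j)\ge\frac{\rho_{j-1}-\rho_j}{1+\rho_{j-1}}\ge\frac\theta3 .$$
Since $s_j/s_{j-1}\le1+\theta$, Lemma 10(b) bounds the distance between the transcripts by $1/4$. Lemma 11 yields $\mathbb E[V_T]\ge T^{2/3}/78-1$.

(b) Let $\sigma=1/(4K)$ and $0<\kappa\le\sigma$. Consider the unit vectors $\nu\perp\mathbf 1$ with $|\nu(a)|>4\sigma$ for all $a$. They form an open subset of a $(K-2)$-dimensional sphere. This subset is nonempty, since it contains the normalization of $(K-1,-1,\dots,-1)$. By a volume argument, it contains $\Omega(\kappa^{-(K-2)/2})$ directions with pairwise inner products at most $1-\kappa/\sigma$.

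Pair each direction with each radius in $\{2\sigma,2\sigma-\kappa,\dots\}\cap[\sigma,2\sigma]$. List the $\Omega(\kappa^{-K/2})$ pairs $(\nu_j,r_j)$ in order of nonincreasing radius. In phase $j$, let
$$g_t=\tfrac12Y_t\big(\nu_j-(r_j-\kappa)\mathbf 1\big).$$
The strategy $\mathbf 1/K$ is always feasible.

For $0\le r\le r_j$, the point $u_j(r)=\mathbf 1/K+r\nu_j$ lies in $\Delta_K$. It is feasible in phase $i$ exactly when $r\langle\nu_i,\nu_j\rangle\le r_i-\kappa$. This holds for every $i<j$. Indeed, either $r_i\ge r_j+\kappa$, or $r_i=r_j$ and $r\langle\nu_i,\nu_j\rangle\le r_i(1-\kappa/\sigma)\le r_i-\kappa$.

If we stop after phase $j$, then $u_j(r_j-\kappa)$ lies in $\mathcal X^\star$ and has zero cost in phase $j$. This gives (i). For (ii), use the cost $\frac12Y_t(\nu_j-r_j\mathbf 1)$ in phase $j$. Then $u_j(r_j)\in\mathcal X^\star$, so we may take $\xi=\langle\mu_j,u_j(r_j)\rangle=\kappa/4$.

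For each action $a$, the numbers $\nu_j(a)-r_j$ and $\nu_j(a)-r_j+\kappa$ have the same sign and magnitude at least $2\sigma$. So Lemma 10(b) applies with $\theta=\kappa/(2\sigma)$, and it allows phases of length $\lfloor1/(160\theta^2)\rfloor$.

The phases can thus cover $\Omega(\kappa^{-(K+4)/2})$ rounds. This is at least $T$ when $\kappa=c_KT^{-2/(K+4)}$ for a small enough $c_K>0$. Lemma 11 yields $\mathbb E[V_T]\ge\kappa T/8-1$.

(c) Let $n=\lfloor K/3\rfloor$, $L=\lceil T/n\rceil$ and $\theta=\sqrt{n/(80L)}\le1/2$. Use at most $n$ phases of length at most $L$. Besides the actions $1,\dots,n$, take $n$ disjoint pairs of actions.

In phase $j$, action $j$ costs $\theta/2$. The two actions of every pair cost $\frac12-Y_t$ and $\frac12-(1-Y_t)$. All other costs are zero. The uniform mixture of a pair is always feasible. Also $\mu_j=\frac\theta2e_j\ge0$, so (i) holds.

Some pair is played at most $L/n$ times in expectation during phase $j$. For (ii), change the costs of this pair to $\frac12-(1+\theta)Y_t$ and $\frac12-(1+\theta)(1-Y_t)$. Their average is $-\theta/2$. The strategy with mass $1/2$ on action $j$ and $1/4$ on each action of the pair then lies in $\mathcal X^\star$. The guarantee gives $h_t(e_j)\ge1/4$, so we may take $\xi=\theta/8$.

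By the chain rule and Lemma 10(a), the divergence between the original and alternative transcripts is at most $10\theta^2L/n=1/8$. Pinsker's inequality bounds their distance by $1/4$. Lemma 11 yields $\mathbb E[V_T]\ge\theta T/16-1=\Omega(K\sqrt T)$. ∎
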